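\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}

\begin{document}

\title{Distributed $(\Delta+1)$-coloring in $O(\Delta^{3/11+\epsilon})+\frac12\log^* n$ time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barenboim and Elkin, and independently Kuhn, showed that an $n$-vertex network of maximum degree $\Delta$ can be $(\Delta+1)$-colored in $O(\Delta+\log^* n)$ rounds. After a series of improvements, the best published bound is $O(\sqrt\Delta+\log^* n)$, due to Fuchs and Kuhn (2026).

We give a deterministic $(\Delta+1)$-coloring algorithm that runs in $O(\Delta^{3/11+\epsilon})+\frac12\log^* n$ rounds, for any constant $\epsilon>0$. We also compute an $O(\Delta^{8/5+\epsilon})$-coloring deterministically in $O(\log\Delta)+\frac12\log^* n$ rounds. Earlier algorithms with an additive $O(\log^* n)$ term needed time polynomial in $\Delta$ to use polynomially fewer than Linial's $O(\Delta^2)$ colors. Both algorithms send messages of $O(\log n)$ bits. As is customary, $n$ and $\Delta$ are known to the vertices and local computation is free.

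The vertices choose their colors one bit at a time. Our main tool is a family of bases of the binary color space with the following property: of two neighbors that work in different bases, one behaves as if it were ahead of the other, even when they move simultaneously.
\end{abstract}

\section{Introduction}

We work in the synchronous message passing model. The network is an $n$-vertex graph $G=(V,E)$ of maximum degree $\Delta$, and each vertex is a processor with a unique identifier of $O(\log n)$ bits. In one round every vertex performs an arbitrary local computation and sends a message to each neighbor. Time is measured in rounds.

\subsection{$(\Delta+1)$-Coloring}

In the $(\Delta+1)$-coloring problem each vertex has to output one of $\Delta+1$ colors, with adjacent vertices receiving different colors. Linial \cite{L92} showed that $\frac12\log^* n-O(1)$ rounds are needed even on cycles, and that $\log^* n+O(1)$ rounds suffice for an $O(\Delta^2)$-coloring. Szegedy and Vishwanathan \cite{SV93} lowered the latter bound to $\frac12\log^* n+O(1)$. The question since then has been for which functions $f$ a $(\Delta+1)$-coloring can be found in time $f(\Delta)+O(\log^* n)$.

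Kuhn and Wattenhofer \cite{KW06} obtained $f(\Delta)=O(\Delta\log\Delta)$. Barenboim and Elkin \cite{BE09} and Kuhn \cite{K09} reached $O(\Delta)$ by means of defective colorings. The first sublinear bound is due to Barenboim \cite{B16}. Fraigniaud, Heinrich and Kosowski \cite{FHK16} came within a polylogarithmic factor of $\sqrt\Delta$. This factor was reduced in \cite{BEG18,MT20} and removed by Fuchs and Kuhn \cite{FK26}, who name $f(\Delta)=o(\sqrt\Delta)$ as one of the main open questions of the area.

We give a deterministic algorithm with running time
$$O(\Delta^{3/11+\epsilon})+\tfrac12\log^* n,$$
for any constant $\epsilon>0$ (Theorem \ref{main}). In particular, one can take $f(\Delta)=O(\Delta^{0.273})$. The same bound holds for $(\deg+1)$-list coloring when the lists come from a palette of size polynomial in $\Delta$. Table \ref{tab} compares the bounds.

The exponent $3/11$ is smaller than $1/3$. Hefetz, Kuhn, Maus and Steger \cite{HKMS16} proved a lower bound of $\Omega(\Delta^{1/3})$ in a weaker model, where a vertex sees only the set of messages it receives. Our algorithm lies outside that model, because it counts neighbors with multiplicity.

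\begin{table}[ht]
\centering
\begin{tabular}{|l|l||l|l|}
\hline
Running time & Reference & Running time & Reference\\
\hline\hline
$O(\Delta^2)+\log^* n$ & \cite{L92} & $O(\sqrt\Delta\log^{5/2}\Delta+\log^* n)$ & \cite{FHK16}\\
$O(\Delta\log\Delta+\log^* n)$ & \cite{KW06} & $O(\sqrt{\Delta\log\Delta})+\frac12\log^* n$ & \cite{MT20}\\
$O(\Delta)+\frac12\log^* n$ & \cite{BE09} & $O(\sqrt\Delta+\log^* n)$ & \cite{FK26}\\
$O(\Delta^{3/4}\log\Delta+\log^* n)$ & \cite{B16} & $O(\Delta^{3/11+\epsilon})+\frac12\log^* n$ & {\bf This paper}\\
\hline
\end{tabular}
\caption{Deterministic algorithms for $(\Delta+1)$-coloring.}\label{tab}
\end{table}

\subsection{Coloring with More Colors}

Barenboim and Elkin \cite{BE09} also computed an $O(\Delta t)$-coloring in time $O(\Delta/t+\log^* n)$, for $1<t\le\Delta^{1-\epsilon}$. The best published tradeoff has time $O(\sqrt{\Delta/t}+\log^* n)$; see Maus \cite{M21}. We improve it to $O((\Delta/t)^{3/11+\epsilon}+\log^* n)$, for all $1\le t\le\Delta$ (Corollary \ref{trade}).

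For $t=\Delta^{3/5+\epsilon}$ we improve the dependence on $\Delta$ exponentially. We compute an $O(\Delta^{8/5+\epsilon})$-coloring in time $O(\log\Delta)+\frac12\log^* n$ (Theorem \ref{fast}), where the earlier tradeoff takes about $\Delta^{1/5}$ rounds. As far as we know, no previous algorithm achieves $\Delta^{2-\Omega(1)}$ colors in time $\Delta^{o(1)}+O(\log^* n)$ on general graphs.

\subsection{Our Techniques}

Let colors be strings of $c$ bits, chosen one bit at a time. If a vertex $v$ chooses a bit after its neighbor $u$, then only one of the two values keeps a conflict with $u$ possible. We call such a move of $v$ \emph{forced}. Suppose that every conflict requires one of the endpoints to pass through $D$ forced moves. Then the method of conditional expectations avoids all conflicts in graphs of degree about $2^D$. It is easy to let each endpoint move second on half of the bits. This gives $D\approx c/2$, that is, about $\Delta^2$ colors. For a $(\Delta+1)$-coloring we need $D\approx c$.

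Forced moves can also be created without waiting. Suppose that $u$ chooses bits $A,B,C$ in three rounds and outputs $(A,B,C)$. In the same rounds $v$ chooses $A',B',C'$ and outputs $(A'+B',B'+C',C')$, modulo 2. A conflict requires $B'=A+A'$ and $C'=B+B'$. So two of the three moves of $v$ are forced. We compose many such maps, switched on and off by the bits of a \emph{label}. They are arranged so that the first bit in which two labels differ produces this effect, whatever the later bits are. In this way exponentially many labels are compared in linearly many rounds, which yields the $O(\Delta^{8/5+\epsilon})$-coloring.

To reach $D\approx c$ we let the vertices wait as well. Ordering the vertices by $\tau$ label bits before a move costs $2^\tau$ rounds. Different moves may use different label bits, and their costs add up rather than multiply. Furthermore, the labels are themselves chosen by moves, so a long common prefix of two labels supplies additional forced moves. Balancing these contributions gives $\tau\approx 3c/11$.

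Several ingredients come from earlier work. Making two choices in opposite vertex orders is the idea of Procedure Refine of Barenboim and Elkin \cite{BE09}. Narrowing down the color space step by step appears in \cite{K20,FK23}, and fixing color bits under a potential function appears in \cite{BKM20,GK21}. Section \ref{sec:list} combines the degree halving of \cite{FHK16} with the hashing of lists of \cite{FK26}. We have not seen the changes of basis of Section \ref{sec:shear} used before.

\subsection{Related Work}

Balliu et al.\ \cite{B26} recently ruled out time $o(\log\Delta/\log\log\Delta)+O(\log^* n)$ for $O(\Delta)$-coloring. The algorithm of \cite{BE09} also yields a maximal independent set in $O(\Delta+\log^* n)$ time. For that problem time $o(\Delta)+O(\log^* n)$ is impossible \cite{BBH21}, so our improvement cannot extend to it. If a larger dependence on $n$ is acceptable, then a $\Delta^{1+\epsilon}$-coloring can be computed deterministically in $O(\log\Delta\log n)$ time \cite{BE11}, and a $(\Delta+1)$-coloring in $O(\log^2\Delta\log n)$ time \cite{GK21} or $\widetilde O(\log^{5/3}n)$ time \cite{GG24}.

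\subsection{The Structure of the Paper}

Section 2 fixes notation and states the known results that we use. Section 3 develops coloring plans and the tools for building them. Section 4 builds two plans and derives the coloring algorithms and the tradeoff. One calculation is deferred to Appendix A.

\section{Preliminaries}

Logarithms are binary, and $[m]=\{1,\dots,m\}$. Bits are added in the field $\mathbb F_2$. A coloring is \emph{legal} if no edge is monochromatic. It is \emph{$m$-defective} if each color class induces a subgraph of maximum degree at most $m$. In \emph{$(\deg+1)$-list coloring} with palette $[U]$, each vertex $v$ holds a list $L_v\subseteq[U]$ with $|L_v|>\deg(v)$, and the task is to color legally from the lists.

The vertices know $n$, $\Delta$ and $U$, and we assume that $U>\Delta\ge2$. Constants in the bounds on time and on the number of colors may depend on $\epsilon$. Some objects below are shown to exist by the probabilistic method. They depend only on global parameters, so all vertices find the same objects by exhaustive search, without communication.

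We use the following deterministic algorithms. All of them send messages of $O(\log n)$ bits.

\begin{thm}\label{known}
Consider a graph of maximum degree at most $d$.
\begin{enumerate}
\item[(a)] \cite{SV93} A legal $O(d^2)$-coloring can be computed in $\frac12\log^* n+O(1)$ rounds.
\item[(b)] \cite{L92} Given a legal $m$-coloring, $m\le n^{O(1)}$, a legal $O(d^2)$-coloring can be computed in $O(\log^* m)$ rounds.
\item[(c)] \cite{K09,BEK14} Given a legal $m$-coloring, $m\le n^{O(1)}$, and an integer $1\le q\le d$, a $\lfloor d/q\rfloor$-defective $O(q^2)$-coloring can be computed in $O(\log^* m)$ rounds.
\end{enumerate}
\end{thm}

\section{Coloring Plans}

\subsection{Procedure Play}

A \emph{plan} has a set $[M]$ of \emph{names} and a fixed sequence of \emph{moves}. A \emph{play} consists of a name and one bit for each move. The plan specifies two things.
\begin{itemize}
\item For each play and each move, a round in $[T]$. It depends only on the name and on the bits of the preceding moves. The rounds of successive moves strictly increase.
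\item For each play, a color in $\{0,1\}^c$. For every fixed name, uniformly random bits give a uniformly random color.
\end{itemize}

The \emph{history} of an ordered pair of plays before round $t$ consists of the two names and the bits that each play chooses in rounds earlier than $t$. It determines which move, if any, each play makes in round $t$. Let $\mathcal E$ be a set of ordered pairs of plays. Consider a pair in $\mathcal E$, and a move that its second play makes in round $t$. This move is \emph{forced} in $\mathcal E$ if it has the same bit in all pairs of $\mathcal E$ with the same history before round $t$. Whether the move is forced, and to which bit, can be read off the history.

The plan has \emph{strength $D$ with $K$ cases} if there are $K$ sets of ordered pairs, called \emph{cases}, such that:
\begin{enumerate}
\item[(S1)] any two plays with different names and the same color form, in some order, a pair in some case;
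\item[(S2)] for every case $\mathcal E$ and every pair in it, at least $D$ moves of the second play are forced in $\mathcal E$.
\end{enumerate}

Procedure Play receives such a plan and a graph in which adjacent vertices have different names. Each vertex $v$ also has a list $L_v\subseteq\{0,1\}^c$. The vertices exchange their names. Then each vertex builds a play, and sends each bit to its neighbors in the round in which it is chosen.

To choose its bits, $v$ maintains the potential
$$\Phi_v=b_v+\sum_{u:\,(u,v)\in E}\ \sum_{\mathcal E} w(u,\mathcal E).$$
Here $b_v$ is the probability that the color of $v$ falls outside $L_v$ if its remaining bits are uniformly random. The inner sum is over all cases. Consider the current history of the plays of $u$ and $v$, in this order. If no pair in $\mathcal E$ has this history, then $w(u,\mathcal E)=0$. Otherwise $w(u,\mathcal E)=2^{f-D}$, where $f$ is the number of moves of $v$ so far that were forced in $\mathcal E$.

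When $v$ has to move, it computes a number $\Phi_v^\beta$ for each $\beta\in\{0,1\}$ by changing the terms of $\Phi_v$ as follows. The probability $b_v$ is conditioned on the new bit being $\beta$. A nonzero weight for which the move is forced is doubled if the forced bit is $\beta$, and is set to zero otherwise. All other weights are kept. The vertex chooses a bit $\beta$ that minimizes $\Phi_v^\beta$.

\begin{lem}\label{play}
Suppose that the graph has maximum degree at most $d$, and that $|L_v|>dK2^{c-D}$ for every $v$. Then Procedure Play computes a legal coloring from the lists in $T+1$ rounds.
\end{lem}
\begin{proof}
Initially $\Phi_v\le 1-|L_v|2^{-c}+dK2^{-D}<1$. In a round in which $v$ does not move, each weight stays the same or drops to zero. In a round in which $v$ moves, $\Phi_v^0+\Phi_v^1=2\Phi_v$ holds term by term. The new potential is at most $\Phi_v^\beta$ for the chosen $\beta$, since the simultaneous moves of the neighbors can only turn further weights to zero. Hence $\Phi_v<1$ at all times.

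At the end $b_v\in\{0,1\}$, so the color of $v$ is in $L_v$. Suppose that two neighbors have the same color. By (S1) we can call them $u$ and $v$ so that their plays form a pair in some case $\mathcal E$. By (S2), $w(u,\mathcal E)\ge1$. This contradicts $\Phi_v<1$.
\end{proof}

\subsection{Changes of Basis}\label{sec:shear}

Let $p$ be a positive integer. We name the coordinates of $\mathbb F_2^{4p}$
$$A_0,\dots,A_{p-1},\qquad B_0,\dots,B_{2p-1},\qquad C_0,\dots,C_{p-1}.$$
For $-p\le j<p$ we define an invertible linear map $g_j$. For all pairs $0\le i,r<p$ with $i-r=j$ it performs the substitution
$$\begin{array}{rcll}
(A_i,\,C_r)&\mapsto&(A_i+C_r,\ C_r)&\text{if } j<0,\\[2pt]
(A_i,\,B_{i+r},\,C_r)&\mapsto&(A_i+B_{i+r},\ B_{i+r}+C_r,\ C_r)&\text{if } j\ge0,
\end{array}$$
and it leaves the other coordinates unchanged. For $j\ge0$ the $p-j$ disjoint triples above are the \emph{$j$-triples}. The $A$- and $C$-coordinates outside them are \emph{$j$-idle}. These are the $A_i$ with $i<j$ and the $C_r$ with $r\ge p-j$. For $x\in\{0,1\}^{2p}$ put
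$$G_x=g_{-p}^{\,x_0}\;g_{-p+1}^{\,x_1}\cdots g_{p-1}^{\,x_{2p-1}}.$$

For the rest of this subsection, fix strings $x,y$ whose first difference is in position $p+j$, with $x_{p+j}=0$ and $y_{p+j}=1$. Let $\xi,\eta$ be any vectors with $G_x\xi=G_y\eta$. We assign the \emph{height} $2i-j$ to $A_i$, the height $s$ to $B_s$, and the height $2r+j$ to $C_r$. A linear map is \emph{descending} if each output coordinate depends only on input coordinates of strictly smaller height.

\begin{lem}\label{tri}
There are descending maps $N,N'$, depending only on $x$ and $y$, such that
$$\xi=g_j\eta+N\eta\qquad\text{and}\qquad \eta=g_j^{-1}\xi+N'\xi .$$
If $j\ge0$, then the rows and columns of $N$ at the $j$-idle coordinates are zero.
\end{lem}
\begin{proof}
Cancelling the common factors of $G_x$ and $G_y$ gives $\xi=h^{-1}g_jh'\eta$, where $h$ and $h'$ are products of maps $g_{j'}$ with $j'>j$. If $i-r=j'$, then the heights of $A_i$, $B_{i+r}$ and $C_r$ are
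$$i+r+(j'-j),\qquad i+r,\qquad i+r-(j'-j).$$
So $g_j$ and $g_j^{-1}$ mix only coordinates of equal height, while for $j'>j$ the map $g_{j'}$ is the identity plus a descending map. Maps of the latter form make up a group, because descending maps are nilpotent and are closed under sums and products. A descending map multiplied on either side by $g_j^{\pm1}$ is still descending. Expanding $h^{-1}g_jh'$ and its inverse gives the two formulas.

Finally, for $j'\ge j\ge0$, a $j$-idle coordinate belongs to no $j'$-triple. So none of the factors of $h^{-1}g_jh'$ changes it or adds it to another coordinate.
\end{proof}

The next two lemmas say which coordinates of $\eta$ can be predicted from partial information.

\begin{lem}\label{neg}
Let $j<0$ and $z=p+j$. Then $\eta$ is determined by $\eta(A_0),\dots,\eta(A_{z-1})$ together with the coordinates of $\xi$ other than $C_{p-z},\dots,C_{p-1}$.
\end{lem}
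\begin{proof}
For $0\le i<z$, Lemma \ref{tri} gives
$$\eta(A_i)=\xi(A_i)+\xi(C_{p-z+i})+(N'\xi)(A_i).$$
The coordinates $A_i$ and $C_{p-z+i}$ have the same height, so the last term involves $\xi(C_r)$ only for $r<p-z+i$. Taking $i=0,1,\dots,z-1$ in turn recovers all of $\xi$, and therefore $\eta$.
\end{proof}

\begin{lem}\label{pos}
Let $j\ge0$. Let $\mathcal K_s$ consist of the values of both $\xi$ and $\eta$ at all $A$-coordinates and at $B_0,\dots,B_{s-1}$.
\begin{enumerate}
\item[(a)] If $(A_i,B_s,C_r)$ is a $j$-triple, then $\mathcal K_s$ determines $\eta(B_s)$, and $\mathcal K_{s+1}$ determines $\eta(C_r)$.
\item[(b)] If $B_s$ is in no $j$-triple, then $\mathcal K_s$ determines $\xi(B_s)+\eta(B_s)$.
\item[(c)] The vectors $\xi$ and $\eta$ agree on the $j$-idle coordinates.
\end{enumerate}
\end{lem}
\begin{proof}
Part (c) follows from Lemma \ref{tri}. The non-idle coordinates have heights in $\{0,\dots,2p-1\}$. Those of height $s$ are $B_s$ and, if $B_s$ is in a $j$-triple, the other two members of this triple.

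We show by induction on $s$ that $\mathcal K_s$ determines $\eta$ on all non-idle coordinates of height less than $s$. For $s=0$ there are none. Assume the claim for $s$. By Lemma \ref{tri}, $\mathcal K_s$ then determines $N\eta$ on all coordinates of height $s$. If $B_s$ is in no $j$-triple, then $\xi(B_s)+\eta(B_s)=(N\eta)(B_s)$, which proves (b). If $(A_i,B_s,C_r)$ is a $j$-triple, then
$$\eta(B_s)=\xi(A_i)+\eta(A_i)+(N\eta)(A_i),\qquad
\eta(C_r)=\xi(B_s)+\eta(B_s)+(N\eta)(B_s),$$
which proves (a). In both cases the claim follows for $s+1$.
\end{proof}

\subsection{Labels and Ties}\label{sec:ties}

Both of our plans have the following form. The first $\ell$ moves choose a \emph{label}, in the order $x_{\ell-1},\dots,x_1,x_0$. We write $x_\ell$ for the name. Consider a pair of plays with different names, and let $x_0,\dots,x_\ell$ belong to the first play and $y_0,\dots,y_\ell$ to the second. The \emph{level} of the pair is the least $z$ with $x_z\ne y_z$. For $0\le z\le\ell$, the case $\mathcal E_z$ consists of the pairs of level $z$ that have equal colors and $x_z<y_z$. These $\ell+1$ cases satisfy (S1).

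In each play, every move gets a \emph{slot} and a \emph{key}, both determined by the name and the earlier bits. Slots are linearly ordered. Each slot is used by only one of the moves, and the slots of successive moves of a play increase. The rounds of the plan are all the pairs (slot, key) that occur, ordered first by slot and then by key.

We distinguish two kinds of moves with respect to $\mathcal E_z$. Neither definition involves the keys.
\begin{itemize}
\item A move is \emph{settled at level $z$} if, for pairs in $\mathcal E_z$, its bit in the second play is determined by the names and the bits that the two plays choose in earlier slots. Such a move is forced.
\item A move is \emph{tied at level $z$} if, for pairs in $\mathcal E_z$, both plays make it in the same slot, and the sum of their two bits is determined by the names and the bits chosen in earlier slots. Such a move is forced whenever the first play has the smaller key.
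\end{itemize}

Suppose that for each $z$ we have a set $F_z$ of settled moves and a disjoint set $W_z$ of tied moves, where the label moves in $W_z$ are the $x_a$ with $a<z$. Suppose also that all moves are partitioned into \emph{couples}, and that for each $z$ at most five moves of $W_z$ have their partner outside $W_z$. For a couple $\kappa$, let $T_\kappa=\{z:\kappa\subseteq W_z\}$.

We now define the keys. Partition $\{0,\dots,\ell\}$ into $J$ intervals. Each couple \emph{selects} some of the intervals, but never the one containing $\ell$. Let $S_\kappa$ be the part of $T_\kappa$ that lies in the intervals selected by $\kappa$, and let
$$\sigma(z)=2\cdot|\{\kappa: z\in S_\kappa\}|.$$
The key of a move of $\kappa$ has one entry for each interval $I$, from left to right. Let $x_I$ denote the string $(x_z)_{z\in I\cap T_\kappa}$, in increasing order of $z$. If $\kappa$ selects $I$, the entry is $x_I$. Otherwise the entry is $h_{\kappa,I}(x_I)$ for one move of the couple and $-h_{\kappa,I}(x_I)$ for the other, where $h_{\kappa,I}$ is a function into $[Q]$. Strings and keys are compared lexicographically.

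The key of the label move $x_a$ uses only positions greater than $a$, so it is known in time. The key of a move of $\kappa$ takes at most $2^{|S_\kappa|}Q^J$ values.

\begin{lem}\label{ties}
Let $\delta>0$ and $Q=\lfloor 2^{500/\delta}\rfloor+1$. Suppose that $\ell$, $\log M$ and the number of couples are each at most $100k$, where $k\ge1$. Then the functions $h_{\kappa,I}$ can be chosen so that the plan has strength
$$\min_{0\le z\le\ell}\Big(|F_z|+\frac{|W_z|+\sigma(z)-5}{2}\Big)-\delta k$$
with $\ell+1$ cases.
\end{lem}
\begin{proof}
Fix the labels and names of a pair of level $z$ with $x_z<y_z$, and let $I$ be the interval containing $z$. There are at least $(|W_z|-5)/2$ couples with $z\in T_\kappa$. For such a couple, the keys of the two plays agree in all entries before $I$, and the strings $x_I$ and $y_I$ first differ at position $z$.

If $\kappa$ selects $I$, then the first play has the smaller key in both moves, and both are forced. There are $\sigma(z)/2$ such couples. Otherwise the first play has the smaller key in one of the two moves, unless $h_{\kappa,I}(x_I)=h_{\kappa,I}(y_I)$. So it suffices to ensure that fewer than $\delta k$ couples have such a collision.

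Choose all the functions independently and uniformly at random. The collisions of different couples are independent, and each has probability $1/Q$. Hence at least $\delta k$ of them occur with probability at most $2^{100k}Q^{-\delta k}<2^{-400k}$. There are at most $2^{400k}$ choices of two labels and two names, and the union bound completes the proof.
\end{proof}

\section{$(\Delta+1)$-Coloring}

We begin with a plan in which no interval is selected. It already gives the $O(\Delta^{8/5+\epsilon})$-coloring. We then add waiting, which raises the strength almost to $c$. Finally, we turn the second plan into a $(\Delta+1)$-coloring algorithm.

In both plans $p$ and $\ell$ are even, and $4p$ of the moves choose the coordinates of a vector $\xi\in\mathbb F_2^{4p}$, in the order $A_0,\dots,A_{p-1},B_0,\dots,B_{2p-1},C_0,\dots,C_{p-1}$. We call them \emph{vector moves}. The couples are
$$\{x_{2i},x_{2i+1}\},\quad \{A_{2i},A_{2i+1}\},\quad \{C_{2i},C_{2i+1}\},\quad\text{and}\quad \{B_s,B_{s+2}\}\ \text{ for } s\equiv0,1\!\!\pmod 4 .$$
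Each set $W_z$ below contains an initial or a final segment of each of the sequences $x$, $A$ and $C$. It contains either no $B$-move, or all of them except those whose indices form one (possibly empty) arithmetic progression with difference 2. So at most $1+1+1+2=5$ of its moves have a partner outside it, as required in Section \ref{sec:ties}.

\subsection{A Coloring in Logarithmic Time}

Let $\ell=p$ and $M=2^{100p}$. The label moves are followed by the vector moves. Each move has a single slot, common to all plays. The color is
$$g_0^{\,x_0}g_1^{\,x_1}\cdots g_{p-1}^{\,x_{p-1}}\,\xi ,$$
so $c=4p$. For every label the color is a bijective function of $\xi$, and hence it is uniform for random bits.

The map above is $G_{x'}$, where $x'$ consists of $p$ zeros followed by the label. For a level $z<p$ we may therefore apply Lemma \ref{pos} with $j=z$. The $B$- and $C$-moves of the $z$-triples are settled, and they form $F_z$. The vector moves outside the $z$-triples and the label moves $x_0,\dots,x_{z-1}$ are tied, and they form $W_z$. At level $z=p$ the two plays have the same label and the same vector, so all moves are tied. In all cases
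$$|F_z|=2(p-z),\qquad |W_z|=z+4p-3(p-z)=p+4z .$$
Thus $|F_z|+|W_z|/2=5p/2$. We use a single interval, which is not selected. By Lemma \ref{ties} with $k=p$, the plan has strength $D=(5/2-\delta)p-5/2$ with $p+1$ cases. It has at most $5pQ$ rounds.

Fix a small constant $\delta$. Compute a legal $O(\Delta^2)$-coloring by Theorem \ref{known}(a), and use its colors as names. Let $p$ be the least even number such that there are at most $2^{100p}$ names and $2^D>\Delta(p+1)$. Then $(5/2-\delta)p\le\log\Delta+\log\log\Delta+O(1)$. Lemma \ref{play}, with all lists equal to $\{0,1\}^{4p}$, gives a legal $2^{4p}$-coloring in $O(p)$ further rounds. If $\delta$ is small enough in terms of $\epsilon$, then $2^{4p}=O(\Delta^{8/5+\epsilon})$. We have proved the following.

\begin{thm}\label{fast}
For every constant $\epsilon>0$, a legal $O(\Delta^{8/5+\epsilon})$-coloring can be computed deterministically in $O(\log\Delta)+\frac12\log^* n$ rounds, with messages of $O(\log n)$ bits.
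\end{thm}

\subsection{A Plan of Almost Full Strength}\label{sec:main}

Let $k$ be even, and set
$$p=8k,\qquad \ell=c=33k,\qquad M=2^{3c}.$$
The label moves are followed by $k$ \emph{plain moves}, which choose a string $P\in\{0,1\}^k$, and then by the vector moves. The plain moves are coupled among themselves. The color is $(P,G_x\xi)$, where $G_x$ is defined by the label bits $x_0,\dots,x_{2p-1}$. It has $k+4p=c$ bits, and for every label it is a bijective function of $(P,\xi)$.

Each label move and each plain move has a single slot, common to all plays. After these come the slots of the vector moves. They are the following integer sequences, in lexicographic order:
$$A_i:\ (x_0,\dots,x_i,-1),\qquad B_s:\ (x_0,\dots,x_{p-1},0,s),\qquad C_r:\ (x_0,\dots,x_{p-1-r},2).$$
This is the order of a depth-first traversal of the binary tree of label prefixes. The $A$-moves are made on the way down, the $B$-moves at a leaf, and the $C$-moves on the way up. In particular, the slots of a play increase. The \emph{depth} of a move is the number of label bits in its slot. Label moves and plain moves have depth 0.

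Define
$$\gamma(z)=\begin{cases}4p-2z,&0\le z<p,\\ 2p-z,&p\le z<2p,\\ 0,&2p\le z\le\ell.\end{cases}$$
At every level $z$, the set $W_z$ contains the plain moves and the label moves $x_0,\dots,x_{z-1}$. The vector moves are assigned as follows.
\begin{itemize}
\item For $z<p$, the set $F_z$ consists of all vector moves except $A_0,\dots,A_{z-1}$. No vector move is in $W_z$.
\item For $p\le z<2p$, the set $F_z$ consists of the $B$- and $C$-moves of the $(z-p)$-triples. The vector moves outside these triples are in $W_z$.
\item For $z\ge2p$, the set $F_z$ is empty, and all vector moves are in $W_z$.
\end{itemize}

\begin{lem}\label{count}
At level $z$ the moves of $F_z$ are settled and the moves of $W_z$ are tied. Moreover,
$$2|F_z|+|W_z|=c+z+\gamma(z).$$
\end{lem}
\begin{proof}
Consider a pair in $\mathcal E_z$, with vector $\xi$ in the first play and $\eta$ in the second. Then $G_x\xi=G_y\eta$. The two plays agree on the $k$ plain moves and on $x_0,\dots,x_{z-1}$, so these moves are tied.

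Let $z<p$. Call a move \emph{deep} if its depth exceeds $z$. The deep moves are the vector moves other than $A_0,\dots,A_{z-1}$ and $C_{p-z},\dots,C_{p-1}$. Their slots begin with $(x_0,\dots,x_{z-1},0)$ in the first play, and with $(x_0,\dots,x_{z-1},1)$ in the second. So the first play completes its deep moves before the second play makes the move $A_z$. By Lemma \ref{neg}, all of $\eta$ is determined at that point. Hence the moves of $F_z$ are settled, and
$$2|F_z|+|W_z|=2(4p-z)+k+z=c+z+(4p-2z).$$

For $z\ge p$ the two plays use the same slots. If $z<2p$, then Lemma \ref{pos} with $j=z-p$ shows that the moves of $F_z$ are settled and the vector moves of $W_z$ are tied. There are $2p-z$ triples, so
$$2|F_z|+|W_z|=4(2p-z)+c+z-3(2p-z)=c+z+(2p-z).$$
If $z\ge2p$, then $G_x=G_y$ and $\xi=\eta$. All vector moves are tied, and $|W_z|=c+z$.
\end{proof}

By Lemmas \ref{ties} and \ref{count}, the strength is close to $c$ if $\sigma(z)\ge c-z-\gamma(z)$ for all $z$. The next lemma shows that this can nearly be achieved with about $9k$ label bits in the slot and key of each move.

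\begin{lem}\label{alloc}
There is an absolute constant $a$ with the following property. Let $1/\delta$ be a positive integer, and let $k$ be a sufficiently large multiple of $2/\delta^3$. Then there are a partition into $J=33/\delta^3+1$ intervals and a selection for each couple such that
\begin{enumerate}
\item[(a)] the depth of each move of a couple $\kappa$, plus $|S_\kappa|$, is at most $(9+a\delta)k$;
\item[(b)] $\sigma(z)\ge c-z-\gamma(z)-a\delta k$ for every level $z$.
\end{enumerate}
\end{lem}

The proof is in Appendix A. With this selection, Lemmas \ref{ties} and \ref{count} give strength at least $c-(a/2+1)\delta k-5/2$. There are $66k$ moves, and a move of depth $i$ has at most $2^i$ slots. So the number of rounds is at most $66k\,Q^J\,2^{(9+a\delta)k}$, where $Q$ and $J$ depend only on $\delta$. Since $9k=3c/11$, a small enough $\delta$ gives the following corollary.

\begin{col}\label{plan}
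For every $\epsilon>0$ there is a positive integer $c_0$ such that for every positive multiple $c$ of $c_0$ there is a plan with $2^{3c}$ names, colors in $\{0,1\}^c$, at most $2^{(3/11+\epsilon)c}$ rounds, and strength $(1-\epsilon)c$ with $c+1$ cases.
\end{col}

\subsection{Procedure List-Color}\label{sec:list}

Procedure Play needs lists that are dense in the color space. We obtain them by hashing, following Fuchs and Kuhn \cite{FK26}. We include the short proof.

\begin{lem}\label{hash}
For $c\ge2$ there is a family $\mathcal H$ of at most $\lceil\log U\rceil+1$ functions $[U]\to\{0,1\}^c$ such that every $L\subseteq[U]$ with $|L|\ge2^c$ satisfies $|f(L)|>2^c/4$ for some $f\in\mathcal H$.
\end{lem}
\begin{proof}
Let $m=2^c$. It suffices to consider the at most $U^m$ sets of size $m$. A random function maps such a set into some set of size $m/4$ with probability at most $2^m4^{-m}=2^{-m}$. So $\lceil\log U\rceil+1$ independent functions all fail on it with probability less than $U^{-m}$.
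\end{proof}

Procedure List-Color solves $(\deg+1)$-list coloring, given a legal $O(\Delta^2)$-coloring $\varphi$. Fix $0<\epsilon<1/2$ and the constant $c_0$ of Corollary \ref{plan}. Let $d_0$ be a sufficiently large constant, depending on $\epsilon$. Whenever a vertex takes a color, it announces the color, and its neighbors delete it from their lists. Thus the list of an uncolored vertex is always larger than its number of uncolored neighbors. We write $G'$ for the subgraph induced by the currently uncolored vertices.

\begin{algorithm}[H]
\caption{Procedure List-Color}
\begin{algorithmic}[1]
\STATE $d:=\Delta$
\WHILE{$d\ge d_0$}
\STATE $c:=$ the largest multiple of $c_0$ with $2^c\le d/2$; \ \ $q:=\lceil 4(c+1)\,d\,2^{-(1-\epsilon)c}\rceil$
\STATE from $\varphi$, compute a legal $O(d^2)$-coloring of $G'$, and use its colors as names
\STATE from $\varphi$, compute a $\lfloor d/q\rfloor$-defective $O(q^2)$-coloring $\psi$ of $G'$
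\FOR{each color $i$ of $\psi$ and each $f\in\mathcal H$ (Lemma \ref{hash}), one after another}
\STATE $X:=$ the uncolored vertices $v$ with $\psi(v)=i$ and $|f(L_v)|>2^c/4$
\STATE run Procedure Play on the subgraph induced by $X$, with the lists $f(L_v)$ and the plan of Corollary \ref{plan}
\STATE each $v\in X$ takes a color of $L_v$ that $f$ maps to its output in step 8
\ENDFOR
\STATE $d:=\lfloor d/2\rfloor$
\ENDWHILE
\STATE from $\varphi$, compute a legal $O(d_0^2)$-coloring of $G'$; color its classes greedily from the lists, one class per round
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{correct}
Procedure List-Color computes a legal coloring from the lists.
\end{lem}
\begin{proof}
We show by induction that whenever step 2 is reached, the partial coloring is legal and $G'$ has maximum degree at most $d$. This holds initially.

In an iteration we have $2^c=\Theta(d)$ and $q=O(d^{\epsilon}\log d)$. As $d_0$ is large, $c$ is positive, $q\le d$, and step 4 uses at most $2^{3c}$ names. The subgraph induced by $X$ has maximum degree at most $d/q$, and every $v\in X$ satisfies
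$$\frac dq\,(c+1)\,2^{c-(1-\epsilon)c}\le\frac{2^c}{4}<|f(L_v)| .$$
So Lemma \ref{play} applies. Adjacent vertices of $X$ get different outputs, and therefore take different colors in step 9. These colors are still in their lists, so the partial coloring remains legal.

Suppose that $v$ is uncolored at the end of the iteration, and that its list has at least $2^c$ colors. By Lemma \ref{hash}, some $f\in\mathcal H$ maps this list onto more than $2^c/4$ values. Lists only shrink, so $v$ belonged to $X$ when the pair $(\psi(v),f)$ was processed. This is a contradiction. Hence every uncolored vertex has fewer than $2^c\le d/2$ colors in its list, and so fewer than $d/2$ uncolored neighbors. This completes the induction.

In step 13 the lists are nonempty and each class is an independent set. So this step completes the coloring legally.
\end{proof}

We turn to the running time. By Theorem \ref{known}(b) and (c), steps 4, 5 and 13 take $O(\log^*\Delta)$ rounds. The inner loop is executed $O(q^2\log U)$ times per iteration, and each execution takes $O(d^{3/11+\epsilon})$ rounds. So an iteration takes
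$$O(d^{3/11+3\epsilon}\log^2 d\,\log U+\log^*\Delta)$$
rounds. There are $O(\log\Delta)$ iterations, and the total is $O(\Delta^{3/11+4\epsilon}\log U)$. The coloring $\varphi$ is computed once, by Theorem \ref{known}(a). Apart from the algorithms of Theorem \ref{known}, only names, single bits and colors are sent. Replacing $\epsilon$ by $\epsilon/4$, we obtain our main result.

\begin{thm}\label{main}
For every constant $\epsilon>0$, a legal $(\Delta+1)$-coloring can be computed deterministically in
$$O(\Delta^{3/11+\epsilon})+\tfrac12\log^* n$$
rounds, with messages of $O(\log n)$ bits. More generally, $(\deg+1)$-list coloring with palette $[U]$ can be solved deterministically in $O(\Delta^{3/11+\epsilon}\log U)+\frac12\log^* n$ rounds, with messages of $O(\log n+\log U)$ bits.
\end{thm}

A tradeoff follows by the argument that Barenboim and Elkin \cite{BE09} used for theirs. Given an integer $1\le t\le\Delta$, compute a $\lfloor\Delta/t\rfloor$-defective $O(t^2)$-coloring in $O(\log^* n)$ rounds, by Theorem \ref{known}. Then apply Theorem \ref{main} to all color classes in parallel, giving each class its own palette of $\lfloor\Delta/t\rfloor+1$ colors.

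\begin{col}\label{trade}
For every constant $\epsilon>0$ and every integer $1\le t\le\Delta$, a legal $O(\Delta t)$-coloring can be computed deterministically in $O((\Delta/t)^{3/11+\epsilon}+\log^* n)$ rounds.
\end{col}

\appendix
\section{Some Proofs}

\begin{proof}[Proof of Lemma \ref{alloc}]
All constants hidden in this proof are absolute. Let $\lambda=\delta^3k$. We cut $\{0,\dots,\ell-1\}$ into consecutive intervals of length $\lambda$, and add the interval $\{\ell\}$. We measure levels in units of $k$ and write $\zeta=z/k$. Every integer value of $\zeta$ is the left endpoint of an interval.

\medskip\noindent\textbf{Rates.}
Give each couple that is not plain a parameter $\alpha$, computed from its member of smaller index. It is $i/k$ for $x_i$ and for $A_i$, it is $(p-r)/k$ for $C_r$, and it is $\min\{s,2p-s\}/k$ for $B_s$. The move $B_s$ lies in a $j$-triple exactly when $j\equiv s\pmod2$ and $0\le j\le\min\{s,2p-2-s\}$. So the definitions of Section \ref{sec:main} give the depths and the sets $T_\kappa$ in the following table, up to an additive $O(1)$ and up to $O(1)$ levels, respectively. The last column defines a \emph{rate} $\rho_\kappa(\zeta)\in[0,1]$, which is zero outside the listed ranges.

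\begin{center}
\begin{tabular}{|l|c|l|ll|}
\hline
Couple & Depth & $T_\kappa$ & \multicolumn{2}{l|}{Rate $\rho_\kappa(\zeta)$}\\
\hline\hline
plain & $0$ & all levels & $1$ & on $[0,9)$\\
\hline
label & $0$ & $\zeta\ge\alpha$ & $1$ & on $[0,\alpha+9)$\\
\hline
$A$ or $C$, $\alpha<4$ & $\alpha k$ & $\zeta\ge8+\alpha$ & $1$ & on $[8,12)$\\
 & & & $(16-\zeta)/4$ & on $[12,16)$\\
 & & & $3(24-\zeta)/32$ & on $[16,24)$\\
\hline
$A$ or $C$, $\alpha\ge4$ & $\alpha k$ & $\zeta\ge8+\alpha$ & $1$ & on $[8,16)$\\
 & & & $(24-\zeta)/32$ & on $[16,24)$\\
\hline
$B$ & $8k$ & every second level in & $(12-\zeta)/4$ & on $[8,12)$, $\zeta<8+\alpha$\\
 & & $[8,8+\alpha)$; all $\zeta\ge8+\alpha$ & $(12-\zeta)/8$ & on $[8,12)$, $\zeta\ge8+\alpha$\\
\hline
\end{tabular}
\end{center}

Each couple selects each interval other than $\{\ell\}$ independently, with probability equal to its rate at the left endpoint of the interval.

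\medskip\noindent\textbf{The expected size of $S_\kappa$.}
Each rate consists of $O(1)$ linear pieces of bounded slope. So $\mathbb E|S_\kappa|$ equals $k$ times the integral of the rate over $T_\kappa$, up to an error of $O(\lambda)$. Here a range in which only every second level belongs to $T_\kappa$ has weight $1/2$. For plain couples and label couples the integral is at most 9. For the other three rows, the depth divided by $k$, plus the integral, equals
$$\alpha+(4-\alpha)+2+3=9,\qquad \alpha+(8-\alpha)+1=9,\qquad 8+\int_8^{12}\frac{12-\zeta}{8}\,d\zeta=9,$$
respectively. Thus the depth plus $\mathbb E|S_\kappa|$ is at most $9k+O(\lambda)$ for every move.

\medskip\noindent\textbf{The expected value of $\sigma(z)$.}
No rate increases inside an interval. Hence, for $z<\ell$,
$$\mathbb E\,\sigma(z)\ge 2\sum_{\kappa:\,z\in T_\kappa}\rho_\kappa(\zeta).$$
We evaluate the right-hand side in units of $k$, up to an error of $O(1/k)$. Per unit of $\alpha$ there are $k$ label moves for $\alpha\in[0,33]$. For $\alpha\in[0,8]$ there are $2k$ moves of types $A$ and $C$ together, and $2k$ moves of type $B$.
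\begin{itemize}
\item The label moves contribute $\min\{\zeta,9\}$, and the plain moves contribute 1 for $\zeta<9$.
\item The $A$- and $C$-moves contribute $2(\zeta-8)$ on $[8,12)$. On $[12,16)$ they contribute $8\cdot\frac{16-\zeta}{4}+2(\zeta-12)=8$. On $[16,24)$ they contribute $8\cdot\frac{3(24-\zeta)}{32}+8\cdot\frac{24-\zeta}{32}=24-\zeta$.
\item On $[8,12)$, half of the $B$-moves with $\zeta<8+\alpha$ count with rate $(12-\zeta)/4$, and all $B$-moves with $\zeta\ge8+\alpha$ count with rate $(12-\zeta)/8$. Together they contribute $16\cdot\frac{12-\zeta}{8}=24-2\zeta$.
\end{itemize}
In each row of the next table, the three contributions add up to at least the last entry.

\begin{center}
\begin{tabular}{|c||c|c|c||c|}
\hline
Range of $\zeta$ & label and plain & $A$ and $C$ & $B$ & $(c-z-\gamma(z))/k$\\
\hline\hline
$[0,8)$ & $\zeta+1$ & $0$ & $0$ & $\zeta+1$\\
$[8,12)$ & $\ge9$ & $2\zeta-16$ & $24-2\zeta$ & $17$\\
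$[12,16)$ & $9$ & $8$ & $0$ & $17$\\
$[16,24)$ & $9$ & $24-\zeta$ & $0$ & $33-\zeta$\\
$[24,33)$ & $9$ & $0$ & $0$ & $33-\zeta$\\
\hline
\end{tabular}
\end{center}
Therefore $\mathbb E\,\sigma(z)\ge c-z-\gamma(z)-O(1)$ for all $z<\ell$. For $z=\ell$, assertion (b) is trivial.

\medskip\noindent\textbf{Fixing the selection.}
The variable $|S_\kappa|$ is a sum of $33k/\lambda$ independent terms in $[0,\lambda]$, so its variance is at most $33\delta^3k^2$. By Chebyshev's inequality, it exceeds its mean by more than $\delta k$ with probability at most $33\delta$. When this happens, we cancel all selections of $\kappa$. After the cancellations, (a) holds for every couple.

There are $33k$ couples, so the cancellations decrease each $\mathbb E\,\sigma(z)$ by $O(\delta k)$. The couples remain independent of one another, and $\sigma(z)/2$ is a sum of $33k$ independent indicators. By Hoeffding's inequality, $\sigma(z)$ falls more than $\delta k$ below its mean with probability $e^{-\Omega(\delta^2k)}$. For large $k$ this is less than $1/\ell$. So some outcome satisfies (b) at all levels simultaneously.
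\end{proof}

\end{document}
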